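\documentclass[11pt]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\zo}{\{0,1\}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\win}{\mathrm{in}}
\newcommand{\wout}{\mathrm{out}}

\begin{document}
\title{Sharp bounds for counting dependent and independent strings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Zimand counted, within polynomial factors, the $n$-bit strings $y$ that have $\alpha$-dependency with a sufficiently complex $n$-bit string $x$, meaning that $C(y)-C(y\mid x)\geq\alpha$. He also bounded the size of families of independent strings. We sharpen these results and answer the two questions he left open. Let $C$ and $K$ denote plain and prefix complexity.
\begin{itemize}
\item If $\alpha\leq K(x\mid n)-O(1)$, then $\Theta(2^{n-\alpha})$ strings $y$ have $\alpha$-dependency with $x$, and $\Theta(2^{n-\alpha})$ of them satisfy $C(y)\geq n$. If $\alpha\geq K(x\mid n)+O(1)$, then none of them satisfies $C(y)\geq n$.
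\item For $\alpha\leq n$, the largest pairwise $\alpha$-independent set of $n$-bit strings has size $\Omega(2^\alpha)$ and $O(2^{\alpha+K(\alpha\mid n)})$, hence $O(n2^\alpha)$. When $n$ is a power of two, the order $n2^\alpha$ is attained for most $\alpha\leq n$.
\item For large $n$, a mutually $\alpha$-independent tuple of $n$-bit strings has $O(n+\alpha)$ components. The earlier bound was $\poly(n)2^\alpha$. For $\alpha\geq 2\log n$ we determine the maximum within a constant factor.
\end{itemize}
\end{abstract}

\section{Introduction}

Most laws of algorithmic information theory hold with a logarithmic error. When such a law is used to count strings, the error moves into the exponent and becomes a polynomial factor. This factor may be an artifact of the proof, or it may reflect a real property of the strings being counted. We decide which is the case for several basic counting problems about dependency.

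The information in $x$ about $y$ is $I(x:y)=C(y)-C(y\mid x)$. For an $n$-bit string $x$, Zimand~\cite{zim:count} studied the sets
\begin{align*}
A_{x,\alpha}&=\{y\in\zo^n \mid I(x:y)\geq\alpha\},\\
B_{x,\alpha}&=\{y\in\zo^n \mid C(y\mid n)-C(y\mid x)\geq\alpha\},\\
A_{x,\alpha,s}&=\{y\in A_{x,\alpha}\mid C(y)\geq s\}.
\end{align*}
Each has $O(2^{n-\alpha})$ elements. For large $n$, he proved that $|A_{x,\alpha}|\geq 2^{n-\alpha}/(2n^7)$ if $C(x)\geq\alpha+7\log n$. Using Kolmogorov extractors, he also proved that
\[
|B_{x,\alpha}|\geq \Omega(2^{n-\alpha})-n^8 2^\alpha
\]
if $C(x)\geq\alpha+8\log n$ and $\alpha$ is a computable function of $n$ (see also the survey~\cite{zim:survey}). The second bound is void for $\alpha\geq n/2$. He asked for a lower bound on $|A_{x,\alpha,n}|$, the number of incompressible strings that depend on $x$.

Our main result, Theorem~\ref{t:main}, gives a constant $c$ such that
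\[
|A_{x,\alpha}|,\ |B_{x,\alpha}|,\ |A_{x,\alpha,n}| \ =\ \Theta(2^{n-\alpha})
\qquad\mbox{whenever } 0\leq\alpha\leq K(x\mid n)-c.
\]
For large $n$ this hypothesis is weaker than both hypotheses above, since $K(x\mid n)\geq C(x)-2\log n-O(1)$. It is optimal up to the value of $c$: for $\alpha\geq K(x\mid n)+c$, the sets $B_{x,\alpha}$ and $A_{x,\alpha,n}$ are empty. Thus these two sets, which are defined by plain complexity alone, fall from the largest possible order of magnitude to zero at a threshold given by prefix complexity. The set $A_{x,\alpha}$ may survive past the threshold. Theorem~\ref{t:allalpha} gives its size for every $x$ and $\alpha$, up to a constant factor and a constant shift of $\alpha$.

We next consider independent families. Let $P(n,\alpha)$ be the largest size of a pairwise $\alpha$-independent set of $n$-bit strings, and let $M(n,\alpha)$ be the largest length of a mutually $\alpha$-independent tuple of such strings (see Section~\ref{s:prelim} for the definitions). For $5\log n\leq\alpha\leq n$, the bounds in~\cite{zim:count} place $P(n,\alpha)$ between $\Omega(2^\alpha/n^5)$ and $2n^32^\alpha$. We place it between $\Omega(2^\alpha)$ and $O(2^{\alpha+K(\alpha\mid n)})$ for all $\alpha\leq n$. So the polynomial factor disappears when $\alpha$ is computable from $n$, and it is $O(n)$ in general. Here the factor is real: if $n$ is a power of two, then $P(n,\alpha)=\Theta(n2^\alpha)$ for most $\alpha\leq n$. Related bounds, for a notion of independence intended for strings of high complexity, are due to Chang, Lyuu, Ti and Shen~\cite{clts}.

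Zimand proved $M(n,\alpha)\leq\poly(n)2^\alpha$ for $\alpha>7\log n+6$ and asked how tight this is. We show that $M(n,\alpha)=O(n+\alpha)$ for large $n$, and we find the exact order when $\alpha\geq2\log n$. In the range $2\log n\leq\alpha\leq n$, it is $n$ if $n$ is a power of two, and $\alpha/\log\alpha$ for most $n$.

The idea behind the main result is as follows. We attach to $x$ computable lists $S(x,j)$, each consisting of $2^j$ strings of length $n$. An element of $S(x,j)$ is described from $x$ by $j$ bits, and the length of this description reveals $j$. So we never pay for a description of $\alpha$. It remains to show that a constant fraction of the list is incompressible. We choose the lists so that, for any set $T$ of density bounded away from $1$, the lists lying almost entirely in $T$ have \emph{total} size $O(|T|)$. Since this single bound covers all list sizes together, it is a Kraft inequality. Consequently, if a list of $x$ consists almost entirely of compressible strings, then $x$ has a short prefix-free description.

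Graphs have been used before to produce complex strings from a given one. Buhrman, Fortnow, Newman and Vereshchagin~\cite{bfnv} used expanders to compute a short list containing a string more complex than the input. Zimand~\cite{zim:list} used extractors to make most of the list more complex, and we borrow his device of enumerating the exceptional strings of all lengths together. Conditioning prefix complexity on a value of plain complexity goes back to Levin, and our use of it follows the additivity theorem of Bauwens and Shen~\cite{bs:add}. What we add is the simultaneous control of all list sizes. As a by-product, Corollary~\ref{c:list} answers two questions from~\cite{zim:list}.

\section{Preliminaries}\label{s:prelim}

Strings are binary, logarithms are in base $2$, and $n\geq1$ and $\alpha\geq0$ are integers. We fix optimal machines for plain complexity $C$ and prefix complexity $K$. The plain machine is called $U$, and $c_U\geq0$ is an integer such that $C(u)\leq|u|+c_U$ for all $u$. Unless stated otherwise, constants depend only on these machines.

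We use the following standard facts~\cite{lv}. For an integer $m$, fewer than $2^m$ strings have complexity less than $m$, under any fixed condition. For $x\in\zo^n$ we have $K(x\mid n)\leq n+O(1)$, and for $\alpha\leq n$ we have $K(\alpha\mid n)\leq\log n+O(1)$. Also,
\begin{equation}\label{e:shift}
K(x\mid m)\leq K(x\mid m')+2\log(|m-m'|+1)+O(1).
\end{equation}
The \emph{Coding Theorem} states that for every lower semicomputable function $f(u,z)\geq0$ there is a constant $c$ such that $K(u\mid z)\leq-\log f(u,z)+c$ for all $u$ and all $z$ with $\sum_{u'} f(u',z)\leq1$.

We also use \emph{Tur\'an's Theorem}~\cite{jukna} in this form: a graph with $v$ vertices and at most $g$ edges has an independent set of size at least $v/(1+2g/v)$.

The two notions of independence are those of~\cite{zim:count}.

\begin{definition}
A set of strings is pairwise $\alpha$-independent if $I(y:x)\leq\alpha$ for every ordered pair of distinct elements $x,y$.
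\end{definition}

\begin{definition}
A tuple $(x_1,\ldots,x_t)$, in which repetitions are allowed, is mutually $\alpha$-independent if the concatenation of its components, in every order, has complexity at least $C(x_1)+\cdots+C(x_t)-\alpha$.
\end{definition}

Let $T_{n,m}=\{y\in\zo^n\mid C(y)<m\}$ and $\varepsilon=2^{-c_U-1}$. The first three parts of the next lemma are folklore. The fourth is proved by an argument from~\cite{bs:add}.

\begin{lemma}\label{l:basic}
\begin{itemize}
\item[(a)] If $X$ is a set of at most $2^n$ strings, then $\sum_{u\in X}2^{-C(u)}\leq n+1$. The same holds under any fixed condition.
\item[(b)] If $m\leq n$, then $|T_{n,m}|\leq(1-\varepsilon)2^n$.
\item[(c)] If $C(y)\geq n$, then $C(y\mid n)\geq n-O(1)$.
\item[(d)] For all strings $x$ and $y$, $I(x:y)\leq K(x\mid C(y))+O(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For each $i<n$, the strings of complexity $i$ contribute at most $1$. The remaining strings contribute at most $|X|2^{-n}\leq1$.

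(b) Fewer than $2^n$ strings have complexity less than $n$. If $n>c_U$, they include the $\varepsilon2^n$ strings of length $n-c_U-1$, which are not in $T_{n,m}$. If $n\leq c_U$, then $2^n-1\leq(1-\varepsilon)2^n$.

(c) Suppose that $p$ describes $y$ given $n$ and that $d=n-|p|>0$. A self-delimiting code of $d$ followed by $p$ determines $n$, and then $y$. Hence $n\leq n-d+2\log d+O(1)$, and so $d=O(1)$.

(d) Let $m=C(y)$. Let $q$ be a shortest prefix-free description of $x$ given $m$, and let $p$ be a shortest plain description of $y$ given $x$. Suppose that $d=m-|q|-|p|>0$. From a self-delimiting code of $d$ followed by $qp$ we recover $m=d+|qp|$, then $q$ and $x$, and finally $y$. Hence $m\leq m-d+2\log d+O(1)$, and so $d=O(1)$.\qed
\end{proof}

\section{Strings that depend on a fixed string}

We begin by constructing the lists. Let $H$ be the binary entropy function. Fix a dyadic rational $\theta\in(0,1)$ and a rational $\sigma\in(0,1)$ such that
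\begin{equation}\label{e:param}
2^{H(\theta)}\leq\sigma^{-\theta/2}.
\end{equation}
For a given $\sigma$, this holds if $\theta$ is close enough to $1$. For a given $\theta$, it holds if $\sigma$ is small enough. We say that a set $T$ \emph{captures} a set $S$ if $|S\cap T|\geq\theta|S|$. The constants in the next two lemmas may depend on $\theta$ and $\sigma$.

\begin{lemma}\label{l:lists}
There are positive integers $j_0,L$ and a computable family of sets $S(x,j)\subseteq\zo^{|x|}$ of size $2^j$, defined for $j_0\leq j\leq|x|$, with the following property. For every $n$ and every $T\subseteq\zo^n$ with $|T|\leq\sigma2^n$,
\[
W(T):=\sum_{\substack{x\in\zo^n,\ j_0\leq j\leq n\\ T\ \mathrm{captures}\ S(x,j)}}2^j\ \leq\ L\,|T|.
\]
\end{lemma}

\begin{proof}
Take $j_0$ such that $\theta2^{j_0}/4$ is an integer. Fix $n$, and choose the sets $S(x,j)$ independently, each uniformly among the subsets of $\zo^n$ of size $2^j$.

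The empty set captures no list, so fix $T$ of size $h\geq1$ and density $\rho=h/2^n\leq\sigma$. Let $D=2^j$, and view $S(x,j)$ as the result of $D$ draws without replacement. Any $\theta D$ specified draws all fall in $T$ with probability at most $\rho^{\theta D}$. By~(\ref{e:param}),
\[
\Pr[T\mbox{ captures }S(x,j)]\leq\binom{D}{\theta D}\rho^{\theta D}
\leq2^{H(\theta)D}\rho^{\theta D}\leq\rho^{\theta D/2}.
\]
The numbers $\theta2^j/4$, for $j\geq j_0$, are distinct positive integers. By independence,
\[
\mathbb{E}\bigl[\rho^{-\theta W(T)/4}\bigr]
\leq\prod_{x,j}\bigl(1+\rho^{\theta2^j/4}\bigr)
\leq\exp\Bigl(2^n\sum_{i\geq1}\rho^i\Bigr)
\leq e^{h/(1-\sigma)}.
\]
Markov's inequality gives
\[
\Pr[W(T)>Lh]\leq\bigl(e^{1/(1-\sigma)}\rho^{\theta L/4}\bigr)^h.
\]
Choose $L>4/\theta$ so large that $e^{1+1/(1-\sigma)}\sigma^{\theta L/4-1}\leq1/3$. There are at most $(e/\rho)^h$ sets of size $h$, so the probability that one of them violates the required bound is at most $3^{-h}$. Since $\sum_{h\geq1}3^{-h}<1$, a suitable family exists for every $n$. The property is decidable, and we take the first family found by exhaustive search.\qed
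\end{proof}

We now turn this bound into a statement about complexity.

\begin{lemma}\label{l:kraft}
There is a constant $c_1$ with the following property. Let $x\in\zo^n$, $j_0\leq j\leq n$ and $m\geq0$. If $|T_{n,m}|\leq\sigma2^n$ and $K(x\mid m)>m-j+c_1$, then more than $(1-\theta)2^j$ elements of $S(x,j)$ have complexity at least $m$.
\end{lemma}

\begin{proof}
The sets $T_{\ell,m}$ can be enumerated uniformly in $\ell$ and $m$. Let $T'_{\ell,m}$ consist of the first $\lfloor\sigma2^\ell\rfloor$ elements of $T_{\ell,m}$ in this enumeration, or of all its elements if there are fewer. For a string $u$ of any length, let $J(u,m)$ be the set of those $j$, with $j_0\leq j\leq |u|$, for which $T'_{|u|,m}$ captures $S(u,j)$. Define
\[
f(u,m)=\frac1L\sum_{j\in J(u,m)}2^{j-m}.
\]
A captured list stays captured as the enumeration proceeds, so $f$ is lower semicomputable. By Lemma~\ref{l:lists},
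\[
\sum_u f(u,m)=\frac{2^{-m}}{L}\sum_\ell W(T'_{\ell,m})\leq2^{-m}\sum_\ell|T_{\ell,m}|\leq1.
\]
The Coding Theorem gives a constant $c_1$ such that $K(u\mid m)\leq m-j+c_1$ whenever $j\in J(u,m)$. Under the hypotheses of the lemma, $j\notin J(x,m)$ and $T'_{n,m}=T_{n,m}$. Thus $|S(x,j)\cap T_{n,m}|<\theta2^j$.\qed
\end{proof}

\begin{proposition}\label{p:lower}
There is a constant $c$ such that for all $x\in\zo^n$, all $\alpha$, and all $m\leq n$ with $\min\{m,K(x\mid m)\}\geq\alpha+c$, at least $2^{m-\alpha-c}$ strings $y\in\zo^n$ satisfy
\[
C(y)\geq m\quad\mbox{and}\quad C(y\mid x)\leq m-\alpha.
\]
In particular, $|A_{x,\alpha,m}|\geq2^{m-\alpha-c}$.
\end{proposition}

\begin{proof}
Take $\sigma=1-\varepsilon$ and a dyadic $\theta$ satisfying~(\ref{e:param}). Given $x$, a string $y\in S(x,j)$ is determined by its rank in this list, written with exactly $j$ bits. Hence $C(y\mid x)\leq j+c_2$ for an integer constant $c_2\geq0$.

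Put $j=m-\alpha-c_2$. If $c$ is large enough, then $j_0\leq j\leq n$ and
\[
K(x\mid m)\geq\alpha+c>\alpha+c_2+c_1=m-j+c_1.
\]
By Lemma~\ref{l:basic}(b), $|T_{n,m}|\leq\sigma2^n$. Lemma~\ref{l:kraft} therefore gives more than $(1-\theta)2^{m-\alpha-c_2}$ strings with both properties. For large $c$, this is at least $2^{m-\alpha-c}$.\qed
\end{proof}

Choosing the best $m$ gives an estimate of $|A_{x,\alpha}|$ that needs no hypothesis on $x$ or $\alpha$. For $x\in\zo^n$ and an integer $a$, let
\[
\mu_x(a)=\max\bigl\{m\in\{0,\ldots,n\}\ \big|\ m\geq a\mbox{ and }K(x\mid m)\geq a\bigr\},
\]
with the conventions $\max\emptyset=-\infty$ and $2^{-\infty}=0$.

\begin{theorem}\label{t:allalpha}
There is a constant $c$ such that for all $n$, all $x\in\zo^n$ and all $\alpha$,
\[
2^{\mu_x(\alpha+c)-\alpha-c}\leq|A_{x,\alpha}|\leq2^{\mu_x(\alpha-c)-\alpha+c}.
\]
\end{theorem}

\begin{proof}
The lower bound is trivial if $\mu_x(\alpha+c)=-\infty$. Otherwise it is Proposition~\ref{p:lower} with $m=\mu_x(\alpha+c)$.

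For the upper bound, let $y\in A_{x,\alpha}$ and $m=\min\{n,C(y)\}$. Then $m\leq C(y)\leq m+c_U$, and so $m\geq\alpha-c_U$. By Lemma~\ref{l:basic}(d) and~(\ref{e:shift}), we also have $K(x\mid m)\geq\alpha-O(1)$. Thus $m\leq\mu_x(\alpha-c)$ for large $c$, and
\[
C(y\mid x)\leq C(y)-\alpha\leq\mu_x(\alpha-c)+c_U-\alpha.
\]
Counting descriptions of at most this length gives the bound.\qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:main}
There is a constant $c$ such that the following hold for all $n$, all $x\in\zo^n$ and all $\alpha$.
\begin{itemize}
\item[(a)] If $\alpha\leq K(x\mid n)-c$, then each of $A_{x,\alpha}$, $B_{x,\alpha}$ and $A_{x,\alpha,n}$ has at least $2^{n-\alpha-c}$ and at most $2^{n-\alpha+c}$ elements.
\item[(b)] If $\alpha=K(x\mid n)+d$ with $d\geq c$, then $B_{x,\alpha}$ and $A_{x,\alpha,n}$ are empty, and
\[
|A_{x,\alpha}|\leq2^{n-\alpha+c}\cdot2^{-2^{(d-c)/2}}.
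\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Every $y$ in one of the three sets has $C(y\mid x)\leq n-\alpha+O(1)$, which gives the upper bounds.

Let $c_3\geq0$ be an integer bounding the constant in Lemma~\ref{l:basic}(c). Since $K(x\mid n)\leq n+O(1)$, the hypothesis gives $\min\{n,K(x\mid n)\}\geq\alpha+c-O(1)$. For large $c$ we may therefore apply Proposition~\ref{p:lower} with $m=n$ and with $\alpha+c_3$ in place of $\alpha$. We obtain $2^{n-\alpha-O(1)}$ strings $y\in\zo^n$ with $C(y)\geq n$ and $C(y\mid x)\leq n-\alpha-c_3$. They also satisfy $C(y\mid n)\geq n-c_3$, so they belong to all three sets.

(b) A prefix-free description of $x$ given $n$, followed by a description of $y$ given $x$, describes $y$ given $n$. Hence $C(y\mid n)-C(y\mid x)\leq K(x\mid n)+O(1)$, and $B_{x,\alpha}$ is empty. If $y\in\zo^n$ and $C(y)\geq n$, then $C(y)=n+O(1)$. Lemma~\ref{l:basic}(d) and~(\ref{e:shift}) give $I(x:y)\leq K(x\mid n)+O(1)$, so $A_{x,\alpha,n}$ is empty as well.

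Finally, let $c'$ be the constant in Theorem~\ref{t:allalpha}, and let $m=\mu_x(\alpha-c')$. If $m=-\infty$, then $A_{x,\alpha}$ is empty. Otherwise, by~(\ref{e:shift}),
\[
\alpha-c'\leq K(x\mid m)\leq K(x\mid n)+2\log(n-m+1)+O(1).
\]
So $m\leq n+1-2^{(d-O(1))/2}$, and we substitute this in $|A_{x,\alpha}|\leq2^{m-\alpha+c'}$.\qed
\end{proof}

The shortest of our lists have another use. In~\cite{zim:list}, a list of $O(n^2)$ strings of length $n$ is computed from $x\in\zo^n$ so that most of them are more complex than $x$, provided that $C(x)<n-\log\log n-O(1)$. Size $O(n)$ is achieved there when $C(x)<n-\log n-O(1)$. That paper asks whether the first condition can be relaxed and whether the list can be shortened, possibly to constant size. Both can be done at once.

\begin{corollary}\label{c:list}
For every $\eta>0$ there are a constant $c$ and an algorithm that maps each $x$ with $C(x)\leq|x|-c$ to a nonempty set of at most $c$ strings of length $|x|$, of which a fraction at least $1-\eta$ have complexity greater than $C(x)$.
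\end{corollary}

\begin{proof}
Take a dyadic $\theta\in(0,1)$ with $\theta\leq\eta$, and then $\sigma=2^{-s}$ satisfying~(\ref{e:param}). Let $n=|x|$ and $m=C(x)+1$. Lemma~\ref{l:basic}(d) with $y=x$, together with~(\ref{e:shift}), gives $K(x\mid m)\geq m-O(1)$. So there is a constant $j\geq j_0$ such that $K(x\mid m)>m-j+c_1$ for every $x$. If $c>\max\{s,2^j\}$, then $j\leq n$ and $|T_{n,m}|<2^m\leq\sigma2^n$. By Lemma~\ref{l:kraft}, the algorithm can output $S(x,j)$.\qed
\end{proof}

\section{Sets of pairwise independent strings}

The upper bound in~\cite{zim:count} comes from finding two strings whose shortest descriptions have a common prefix. To describe one string from the other, that proof supplies the complexity of the known string, at a logarithmic cost. We keep the pigeonhole argument but avoid this cost: we choose which string describes the other so that the decoder can tell how long to wait for a shortest description. For this we cut an enumeration into blocks, as is done for standard descriptions in algorithmic statistics~\cite{gtv}.

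\begin{theorem}\label{t:pair}
There is a constant $c$ such that for all $n$ and all $\alpha\leq n$,
\[
2^{\alpha-c}\leq P(n,\alpha)\leq2^{\alpha+K(\alpha\mid n)+c}.
\]
In particular, $P(n,\alpha)=O(n2^\alpha)$, and $P(n,\alpha(n))=\Theta(2^{\alpha(n)})$ for each fixed computable function $\alpha(n)\leq n$.
\end{theorem}

\begin{proof}
As in~\cite{zim:count}, the lower bound uses Tur\'an's Theorem. Join distinct $x,y\in\zo^n$ if $I(x:y)>\alpha$ or $I(y:x)>\alpha$. There are at most $\sum_x|A_{x,\alpha}|=O(2^{2n-\alpha})$ edges, so there is an independent set of size $\Omega(2^\alpha)$.

For the upper bound, let $\beta=\alpha+K(\alpha\mid n)+d$, where $d\geq1$ is a constant to be chosen. A shortest prefix-free description of $\alpha$ given $n$ determines both $\alpha$ and $K(\alpha\mid n)$. Hence
\begin{equation}\label{e:beta}
K(\beta\mid n)\leq K(\alpha\mid n)+2\log d+O(1).
\end{equation}

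Run $U$ on all programs in parallel, and list the programs that produce $n$-bit strings in the order in which they halt. For each $k$, cut the sublist of programs of length $k$ into consecutive \emph{blocks} of $2^\beta$ programs, numbered from $0$. The last block may remain incomplete forever. The \emph{color} of a program is its position in its block.

For $x\in\zo^n$, let $x^*$ be the first listed program for $x$ of length $C(x)$, and give $x$ the color of $x^*$. Let $x^\tau$ be the first of the shortest programs for $x$ listed by time $\tau$, if there is any. Once $x^*$ has been listed, $x^\tau=x^*$. Call a string $x$ with $C(x)\geq\beta$ \emph{closed} if the block of $x^*$ is eventually completed, and \emph{open} otherwise.

\begin{claim}
Two distinct strings of the same color that are both closed or both open can be named $x$ and $y$ so that
\[
C(x\mid y)\leq C(x)-\beta+K(\beta\mid n)+O(1).
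\]
\end{claim}

\emph{Proof of the claim.} Write $k=C(x)$. The description of $x$ consists of a prefix-free description of $\beta$ given $n$, one bit indicating the case, and a number $q$ written with exactly $k-\beta+1$ bits. The decoder knows $n=|y|$, so it recovers $\beta$, $q$ and $k$.

\emph{Both strings are closed.} Name them so that the block of $y^*$ is completed no later than the block of $x^*$. Let $q<2^{k-\beta}$ be the number of the block of $x^*$. The decoder waits for the time $\tau$ at which this block is completed. At that time $y^\tau=y^*$, so the decoder learns the common color. The color identifies $x^*$ in its block.

\emph{Both strings are open.} Name them so that $C(y)\leq C(x)$. Let $b_\tau$ be the number of blocks of programs of length $k$ completed by time $\tau$, and let $b$ be its final value. Then $x^*$ lies in block number $b$, and $b<2^{k-\beta}$. Put
\[
q=b+k-C(y).
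\]
Since $\beta\leq C(y)\leq k$, we have $0\leq q<2^{k-\beta+1}$. The decoder waits for a time $\tau$ at which $y^\tau$ is defined and $b_\tau+k-|y^\tau|=q$. Such a time exists. At all times $b_\tau\leq b$ and $|y^\tau|\geq C(y)$, so the equality forces $b_\tau=b$ and $y^\tau=y^*$. The decoder now knows the block number and the color of $x^*$, and it waits until that program is listed. This proves the claim.

\smallskip
By the claim and~(\ref{e:beta}), two such strings satisfy
\[
I(y:x)\geq\beta-K(\beta\mid n)-O(1)\geq\alpha+d-2\log d-O(1)>\alpha,
\]
provided that $d$ is large enough. So a pairwise $\alpha$-independent set contains at most $2^\beta$ closed strings and at most $2^\beta$ open strings. Its other elements have complexity less than $\beta$. Its size is therefore less than $3\cdot2^\beta$.\qed
\end{proof}

The factor $2^{K(\alpha\mid n)}$ cannot be dropped. We show that, for suitable $n$, the ratios $2^\alpha/P(n,\alpha)$ themselves obey a Kraft inequality. The proof lowers the complexity of a set of strings step by step while the conditional descriptions are used up. It is similar in spirit to the game proof of G\'acs' theorem on the complexity of complexity in~\cite{bs:cc}.

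\begin{theorem}\label{t:pairlower}
For every integer $r\geq3$ there is a constant $c_r$ such that, whenever $n$ is a power of two,
\[
\sum_{0\leq\alpha\leq(1-1/r)n}\frac{2^\alpha}{P(n,\alpha)}\leq c_r.
\]
Consequently, for such $n$, we have $P(n,\alpha)\geq n2^\alpha/(rc_r)$ for all but at most $2n/r+1$ values of $\alpha\in\{0,\ldots,n\}$.
\end{theorem}

\begin{proof}
For distinct $x,y\in\zo^n$ let $w(y,x)=2^{-C(x\mid y)}$, and let $w(y,y)=0$. By Lemma~\ref{l:basic}(a), $\sum_xw(y,x)\leq2n$ for every $y$. Let $w_\tau\geq0$ be computable rational approximations that do not decrease with $\tau$ and converge to $w$. For a nonempty $V\subseteq\zo^n$, put
\[
\win_\tau(V)=\frac1{|V|}\sum_{y\in V}\sum_{x\in V}w_\tau(y,x),\qquad
\wout_\tau(V)=\frac1{|V|}\sum_{y\in V}\sum_{x\notin V}w_\tau(y,x).
\]
Suppose that $|V|$ is even, and let $V'$ be a uniformly random half of $V$. For distinct $x,y\in V$, the probability that $y\in V'$ and $x\notin V'$ is at least $1/4$. Taking expectations shows that some half $V'$ satisfies
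\begin{equation}\label{e:half}
\wout_\tau(V')\geq\wout_\tau(V)+\win_\tau(V)/2.
\end{equation}

Start with $V=\zo^n$. At each time $\tau=1,2,\ldots$, if $\win_\tau(V)>4r$, replace $V$ by its first half, in some fixed order of subsets, that satisfies~(\ref{e:half}). This is possible because $|V|$ is a power of two and singletons have $\win_\tau=0$. The value $\wout_\tau(V)$ never decreases, grows by at least $2r$ at each replacement, and never exceeds $2n$. So there are at most $n/r$ replacements. From now on $V$ is the final set. It has size $2^k$ with $k\geq(1-1/r)n$, and
\begin{equation}\label{e:sparse}
\sum_{x,y\in V}w(y,x)\leq4r2^k.
\end{equation}

Every $x\in V$ is described by its rank in $V$, written with exactly $k$ bits. Indeed, the length gives $k$, and $n$ is the least power of two that is at least $k$. We can then run the process until the current set has size $2^k$. Thus $C(x)\leq k+b$ for all $x\in V$, where the integer $b$ depends on $r$ but not on $n$.

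For $\alpha\leq k$, let $g_\alpha$ be the number of ordered pairs of distinct $x,y\in V$ with $C(x\mid y)<k+b-\alpha$. A subset of $V$ containing no such pair is pairwise $\alpha$-independent. By Tur\'an's Theorem,
\[
\frac{2^\alpha}{P(n,\alpha)}\leq2^{\alpha-k}+2^{1-2k}\,2^\alpha g_\alpha.
\]
A given pair is counted in $g_\alpha$ only for $\alpha<k+b-C(x\mid y)$. Summing a geometric series and using~(\ref{e:sparse}), we get
\[
\sum_{\alpha=0}^k2^\alpha g_\alpha\leq2^{k+b}\sum_{x,y\in V}w(y,x)\leq4r\,2^{2k+b}.
\]
Hence $\sum_{\alpha=0}^k2^\alpha/P(n,\alpha)\leq2+2^{b+3}r$, and we take this number as $c_r$.

For the last assertion, at most $n/r$ terms of the sum exceed $rc_r/n$, and at most $n/r+1$ values $\alpha\leq n$ lie outside the range of summation.\qed
\end{proof}

\section{Tuples of mutually independent strings}

The bound on $M(n,\alpha)$ in~\cite{zim:count} is obtained from an \emph{$\alpha$-cover} of size $O(n^{13}2^\alpha)$. This is a set $X\subseteq\zo^n$ such that every $n$-bit string outside $X$ belongs to $A_{x,\alpha}$ for some $x\in X$. Our argument does not use covers, but we first record their optimal size.

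\begin{proposition}
For $\alpha\leq n$, the smallest $\alpha$-cover has $\Theta(2^\alpha)$ elements.
\end{proposition}

\begin{proof}
One string $x$ covers at most $|A_{x,\alpha}|+1=O(2^{n-\alpha})$ strings, which gives the lower bound. For the upper bound, let $\beta=\alpha+d$ for a large constant $d$. If $\beta\geq n$, take $X=\zo^n$. Otherwise, let $X$ consist of $T_{n,\beta}$ and the strings $x_u=u10^{n-\beta-1}$ for $u\in\zo^\beta$. Then $|X|<2^{\beta+1}$. If $y\notin X$, write a shortest description of $y$ as $uv$ with $|u|=\beta$. Since $x_u$ determines $u$, we have $C(y\mid x_u)\leq|v|+O(1)\leq C(y)-\alpha$.\qed
\end{proof}

Two effects govern mutual independence. Sorting $t$ distinct strings saves about $\log t!$ bits. In the other direction, a concatenation can be more complex than the sum of its parts, because the lengths of the separate descriptions carry information. The second effect is measured by
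\[
Z_n=\sum_{x\in\zo^n}2^{-C(x)}.
\]
By the choice of $c_U$ and Lemma~\ref{l:basic}(a), $2^{-c_U}\leq Z_n\leq n+1$.

\begin{theorem}\label{t:mutual}
For all sufficiently large $n$ and all $\alpha\geq2\log n$,
\[
M(n,\alpha)=\Theta\left(Z_n+\frac{\alpha}{\log(2+\alpha/Z_n)}+\frac{\alpha}{C(n)}\right).
\]
In particular, $M(n,\alpha)=O(n+\alpha)$ for all sufficiently large $n$ and all $\alpha$.
\end{theorem}

\begin{proof}
Write $Z=Z_n$, $\lambda=\log(2+\alpha/Z)\geq1$ and $\kappa=\min_{x\in\zo^n}C(x)$. Then $\kappa=C(n)+O(1)$, which tends to infinity. So we may assume that $\kappa\geq2$ and $\kappa=\Theta(C(n))$.

\emph{Upper bound.} Let $r=\min\{\kappa-1,\lfloor\lambda\rfloor\}\geq1$ and $q=\lceil Z\rceil=O(Z)$. For a finite multiset $X$ of $n$-bit strings, define
\[
f(X)=4^{-2^rq}\prod_{x\in X}2^{r-C(x)},
\]
where the factors are taken with multiplicity. This function is lower semicomputable uniformly in $n,r,q$. Each factor $2^{r-C(x)}$ is at most $1/2$, and $(1-u)^{-1}\leq4^u$ for $0\leq u\leq1/2$. Therefore
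\[
\sum_Xf(X)=4^{-2^rq}\prod_{x\in\zo^n}\frac1{1-2^{r-C(x)}}\leq4^{2^r(Z-q)}\leq1.
\]
Let $(x_1,\ldots,x_t)$ be mutually $\alpha$-independent. Let $X$ be the multiset of its components, and let $z$ be their concatenation in lexicographic order. The string $z$ is computable from $X$, and $n,r,q$ can be described with $O(\log n)$ bits. By the Coding Theorem,
\[
\sum_iC(x_i)-\alpha\leq C(z)\leq\sum_iC(x_i)-tr+2^{r+1}q+O(\log n).
\]
Since $2^rq\leq(2+\alpha/Z)q=O(Z+\alpha)$ and $\log n\leq\alpha$, we obtain $tr=O(Z+\alpha)$. Hence $t=O(Z+\alpha/\lambda+\alpha/\kappa)$.

\emph{Lower bound.} A one-component tuple is mutually $\alpha$-independent, so rounding down will cost at most a factor of $2$. A tuple of $\lfloor\alpha/\kappa\rfloor$ copies of a string of complexity $\kappa$ is mutually $\alpha$-independent, because its complexities add up to at most $\alpha$.

For the other two terms, draw $x_1,\ldots,x_t$ independently, giving $x\in\zo^n$ probability $2^{-C(x)}/Z$. Fix an order of the components. An outcome whose concatenation $z$ in this order satisfies $C(z)<\sum_iC(x_i)-\alpha$ has probability at most $Z^{-t}2^{-\alpha}2^{-C(z)}$. Distinct outcomes give distinct strings $z\in\zo^{nt}$. By Lemma~\ref{l:basic}(a), and since $t!\leq t^{t-1}$, the probability that some order fails is at most
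\[
t!\,Z^{-t}2^{-\alpha}(nt+1)\leq2n\,(t/Z)^t\,2^{-\alpha}.
\]
For $n>8$ we have $2n<n^{4/3}\leq2^{2\alpha/3}$. So this probability is less than $1$ whenever $t\log(t/Z)\leq\alpha/3$. That condition holds if $t\leq Z$. It also holds if $t\leq\alpha/(3\lambda)$, since then $t\leq\alpha$ and $\log(t/Z)\leq\lambda$. This completes the lower bound.

The last assertion follows because $Z\leq n+1$ and $M(n,\alpha)$ is nondecreasing in $\alpha$.\qed
\end{proof}

\begin{corollary}
In the range $2\log n\leq\alpha\leq n$:
\begin{itemize}
\item[(a)] $M(n,\alpha)=\Theta(n)$ if $n$ is a sufficiently large power of two;
\item[(b)] for all sufficiently large $N$, at least $99\%$ of the lengths $n\leq N$ satisfy $M(n,\alpha)=\Theta(\alpha/\log\alpha)$ throughout the range.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Let $n/2<k\leq n$. Each of the $2^{k-1}$ strings $u10^{n-k}$ with $|u|=k-1$ is computable from $u$, so it has complexity at most $k+O(1)$. Different values of $k$ give disjoint sets of strings. Hence $Z_n=\Omega(n)$, and Theorem~\ref{t:mutual} applies.

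(b) By Lemma~\ref{l:basic}(a), $\sum_{n\leq N}Z_n\leq N+2$. So at most $(N+2)/200$ lengths $n\leq N$ have $Z_n>200$. Only $O(\sqrt N)$ lengths have $C(n)<\frac12\log N$. For all the other lengths, the expression in Theorem~\ref{t:mutual} is $\Theta(\alpha/\log\alpha)$.\qed
\end{proof}

\section{Final remarks}

Theorem~\ref{t:main} gives the sizes of $B_{x,\alpha}$ and $A_{x,\alpha,n}$ within a constant factor, except for a bounded number of values of $\alpha$ around $K(x\mid n)$. Such a window is unavoidable in a statement of this form, because $K$ is defined only up to an additive constant. The lists used in the proof are found by exhaustive search, and we make no claim about the time needed to compute them.

For pairwise independence, $n$ is the optimal order of the polynomial factor in the upper bound. We have not determined $P(n,\alpha)$ within a constant factor for every individual pair $(n,\alpha)$. In particular, we do not know whether it is $\Theta(2^{\alpha+K(\alpha\mid n)})$ for all $\alpha\leq n/2$ when $n$ is a power of two. For mutual independence, the exact order for $\alpha<2\log n$ is not settled here.

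\end{document}
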